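\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\U}{\mathbb U}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathsf d}
\newcommand{\law}{\overset{\mathrm{law}}{=}}
\newcommand{\convlaw}{\overset{\mathrm{law}}{\longrightarrow}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Bridges and exchangeable virtual isometries}
\author{Claude}
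\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(U_n)$ be a random virtual isometry, that is, a sequence of unitary matrices of sizes $n=1,2,\dots$ consistent under Neretin's projections. Assume that its law is invariant and ergodic under separate permutations of rows and columns. We prove that, with probability tending to one and up to an error $O(\sqrt{\log n})$ in Frobenius norm, $U_n$ is a Haar unitary matrix, a Haar orthogonal matrix, or a uniform permutation matrix with phases. Hence the partial sums of its squared moduli, under deterministic or random truncation, have one of the three limit behaviors known for these models. We find all the laws of the first type: they form an explicit family indexed by a closed disc. For real matrices, the laws of the second type are indexed by a segment.
\end{abstract}

\maketitle

\section{Introduction}

Let $U$ be a random unitary matrix of size $n$, and add up the numbers $|U_{ij}|^2$ over a proportion $s$ of the rows and a proportion $t$ of the columns. When the first rows and columns are kept, the centered process converges to the bivariate tied-down Brownian bridge in three classical cases. For Haar unitary and Haar orthogonal matrices the normalizing factors are $1$ and $\sqrt2$ (Donati-Martin and Rouault \cite{DR}). For uniform permutation matrices the factor is $\sqrt n$ (Chapuy \cite{Ch}).

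Beffara, Donati-Martin and Rouault \cite{BDR} extended these results to randomly chosen rows and columns. Their method rests on a property shared by the three models, the invariance in law under left and right multiplication by permutation matrices. In their last section they point out a second common property. Each model can be realized in all dimensions at once as a \emph{virtual isometry}, in the sense of Neretin \cite{Ne} and of Bourgade, Najnudel and Nikeghbali \cite{BNN}. The sequence of Fourier matrices, for which the centered process above vanishes, is not a virtual isometry.

We ask which other models have both properties, and whether any of them has a different bridge. The answer to the second question is no. Every ergodic model is a small perturbation of one of the three, if phases are allowed in the permutation matrices. The reason is that a model which does not stay close to such matrices is automatically invariant under a continuous group of rotations. This leads to a theorem of de Finetti type. The ergodic models close to the unitary Haar measure are those with densities
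\[
\left(\frac{|n+\zeta|^2-n^2}{|n+\bar\zeta-\sum_{i,j}U_{ij}|^2}\right)^{n},\qquad \Re\zeta\ge0,\quad\zeta\ne0,
\]
together with two limit cases $\zeta=0$ and $\zeta=\infty$. There is a similar list for real matrices. We do not parametrize the models close to permutations, nor the non-real models close to the orthogonal Haar measure.

The classifications known to us concern other symmetries. Olshanski and Vershik \cite{OV} described the infinite Hermitian matrices invariant in law under unitary conjugation, and the Cayley transform carries their result to virtual isometries (see \cite{BNN}). There the continuous symmetry is an assumption. For virtual permutations \cite{KOV}, the central measures were studied by Tsilevich \cite{Ts}, and two-sided invariance leaves only the uniform measure. For arrays consistent under the deletion of rows and columns, the same permutation symmetry leads to the Aldous--Hoover representation (see \cite{Ka}), which involves an arbitrary function and forces no rotation invariance.

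One step of our proof adapts an idea of Backhausz and Szegedy \cite{BS}, who showed by counting and by adding Gaussian noise that almost eigenvectors of random regular graphs have Gaussian entry distributions. He, Huang and Wang \cite{HHW} combine such an argument with switching invariance to prove bulk universality for these graphs (see also \cite{OA} for that result). Our noise is the unitary analogue of theirs. The densities above are Poisson kernels of Hua \cite{Hua}, and the stability of such kernels under projection is essentially known \cite{Br}. The point here is that there is nothing else.

Section 2 contains the definitions and Section 3 the results: the trichotomy (Theorem~\ref{three}), the explicit lists (Theorem~\ref{finetti}) and the bridges (Theorem~\ref{bridges}). They are proved in Section 4. Section 5 comments on the cases that we do not parametrize.

\section{Notation}

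The field $\K$ is $\C$ or $\R$, and $\U_\K(n)$ is the unitary group $\U(n)$ or the orthogonal group $\mathbb O(n)$. We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm and $\|M\|_F$ for the Frobenius norm. The vector $\one$ has all its entries equal to $1$, and $J=\one\one^T$. A unitary matrix is \emph{monomial} if it has one nonzero entry in each row. A \emph{reflection} is a matrix $1-2vv^*$ with $|v|=1$. Reflections generate $\mathbb O(n)$ over $\R$, and the group of unitary matrices of determinant $\pm1$ over $\C$.

\subsection{Virtual isometries}

Let $M=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ be a contraction of size $n$, with $A$ of size $m$. The space $\ker(1-D)=\ker(1-D^*)$ is annihilated by $B$ and $C^*$. Inverting $1-D$ on its orthogonal complement, we may set
\begin{equation}\label{proj}
p_m(M)=A+B(1-D)^{-1}C=\lim_{z\to1}\big(A+zB(1-zD)^{-1}C\big).
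\end{equation}
Equivalently,
\begin{equation}\label{wire}
p_m(M)x=y\iff M(x,v)=(y,v)\ \text{ for some }v .
\end{equation}
It follows that $p_m$ preserves unitarity and strict contractivity, that $p_m\circ p_r=p_m$ for $m\le r$, and that $p_m((g\oplus1)M(h\oplus1))=g\,p_m(M)\,h$ for $g,h\in\U(m)$. In particular $p_m$ sends Haar measure to Haar measure. On unitary matrices it is the projection of \cite{Ne,BNN}.

A \emph{virtual isometry} is a sequence $u=(U_n)_{n\ge1}$ with $U_n\in\U(n)$ and $p_n(U_{n+1})=U_n$. A law $\pi$ on such sequences is \emph{exchangeable} if $\sigma U_n\tau\law U_n$ for every $n$ and all permutation matrices $\sigma,\tau$. This is invariance under the action of the countable group $\mathcal S_\infty\times\mathcal S_\infty$ which replaces $U_n$ by $\sigma U_n\tau$ for large $n$. Every exchangeable law is a unique mixture of \emph{ergodic} ones, which are the extreme exchangeable laws (see \cite{Ka}). We call $\pi$ \emph{real} if all the $U_n$ are a.s.\ real.

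\subsection{The main statistics}

For $U\in\U(n)$ put
\[
w(U)=\frac1n\sum_{i,j}U_{ij},\qquad \kappa(U)=\frac1n\sum_{i,j}U_{ij}^2,\qquad \delta(U)=\frac1n\sum_{i,j}|U_{ij}|^4 .
\]
These numbers have modulus at most $1$. They equal $1$ exactly when $U$ fixes $\one$, is real, or is monomial, respectively. Their values at $U_n$ are denoted by $w_n,\kappa_n,\delta_n$.

As in \cite{BDR}, an environment $\omega=(R_i,C_j)_{i,j\ge1}$ consists of independent uniform variables on $[0,1]$, independent of $u$. For $s,t\in[0,1]$,
\[
T^{(n)}_{s,t}=\sum_{i\le ns,\ j\le nt}|U_n(i,j)|^2,\qquad
\mathcal T^{(n)}_{s,t}=\sum_{i,j\le n}|U_n(i,j)|^2\,\ind_{R_i\le s}\,\ind_{C_j\le t}.
\]
The limits are centered Gaussian processes. The tied-down bridge $W^{(\infty)}$ has covariance $(s\wedge s'-ss')(t\wedge t'-tt')$. The bridge $B_{0,0}$ has covariance $(s\wedge s')(t\wedge t')-ss'tt'$. Finally $\mathcal W^{(\infty)}(s,t)=sB_0(t)+tB_0'(s)$, where $B_0$ and $B_0'$ are independent Brownian bridges.

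\subsection{Poisson kernels}

If $M$ has size $n$, entries in $\K$ and $\|M\|<1$, the M\"obius map
\[
\Phi_M(V)=M+(1-MM^*)^{1/2}\,V(1+M^*V)^{-1}(1-M^*M)^{1/2}
\]
is a homeomorphism of $\U_\K(n)$. Let $P_M$ be the image of Haar measure under $\Phi_M$. Its density, which we shall not use, is a power of $\det(1-M^*M)/|\det(1-M^*U)|^2$, with exponent $n$ over $\C$ and $(n-1)/2$ over $\R$ \cite{Hua,Be}.

Let $\mathbb D_\K=\{\zeta\in\K:\Re\zeta\ge0\}\cup\{\infty\}$, a closed disc or a segment of the Riemann sphere. For $\zeta\in\mathbb D_\K$ we define $\pi^\K_\zeta$ by its marginals. For $\zeta\neq0$, the law of $U_n$ is $P_{J/(n+\zeta)}$. In particular it is Haar measure when $\zeta=\infty$. For $\zeta=0$, it is the Haar measure of $\{U\in\U_\K(n):U\one=\one\}$. The consistency of these marginals is checked in Section~\ref{sfinetti}.

\section{Classification and convergence in distribution}

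\subsection{Ergodic laws}

\begin{thm}\label{three}
An ergodic exchangeable law belongs to exactly one of three types, defined by the almost sure limits
\[
\mathrm{(U)}\ \ \delta_n\to0,\ \kappa_n\to0;\qquad
\mathrm{(O)}\ \ \delta_n\to0,\ \kappa_n\to1;\qquad
\mathrm{(P)}\ \ \delta_n\to1 .
\]
\begin{enumerate}
\item In types {\rm(U)} and {\rm(O)}, $w_n$ tends a.s.\ to a constant $w_\infty\in\{0,1\}$. The law of $U_n$ is invariant under left and right multiplication by the orthogonal matrices fixing $\one$, and by all orthogonal matrices if $w_\infty=0$.
\item For each $n$, $U_n$ can be coupled with a matrix $\widetilde U_n$ so that, for an absolute constant $C$,
\[
\P\big(\|U_n-\widetilde U_n\|_F^2\le C\log n\big)\to1 .
\]
Here $\widetilde U_n$ is Haar distributed on $\U(n)$ in type {\rm(U)}, Haar distributed on $\mathbb O(n)$ in type {\rm(O)}, and monomial with a uniform underlying permutation in type {\rm(P)}.
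\end{enumerate}
\end{thm}

For comparison, $\|U_n\|_F^2=n$.

\begin{thm}\label{finetti}
\begin{enumerate}
\item The ergodic exchangeable laws of type {\rm(U)} are exactly the $\pi_\zeta^\C$, $\zeta\in\mathbb D_\C$.
\item The real ergodic exchangeable laws which are not of type {\rm(P)} are exactly the $\pi_\zeta^\R$, $\zeta\in[0,\infty]$.
\end{enumerate}
Under $\pi_\zeta^\K$, the variable $n-\sum_{i,j}U_n(i,j)$ tends to $\zeta$ in probability.
\end{thm}

By ergodic decomposition, the two theorems characterize Haar measure by a discrete symmetry.

\begin{cor}
An exchangeable law has the Haar measures of $\U(n)$ as marginals if and only if, almost surely, none of $w_n,\kappa_n,\delta_n$ tends to $1$. A real exchangeable law has the Haar measures of $\mathbb O(n)$ as marginals if and only if, almost surely, neither $w_n$ nor $\delta_n$ tends to $1$.
\end{cor}

\subsection{Two-parameter processes}

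Here $\convlaw$ denotes convergence in distribution in $D([0,1]^2)$. For the three classical models, part (1) of the next theorem is due to \cite{DR,Ch}, and parts (2) and (3) are Theorems 3.5 and 3.8 of \cite{BDR}. We use these cases in the proof.

\begin{thm}\label{bridges}
Let $\pi$ be ergodic and exchangeable. Put $\varsigma_n=1$, $\sqrt2$ or $\sqrt n$ according as its type is {\rm(U)}, {\rm(O)} or {\rm(P)}.
\begin{enumerate}
\item (Deterministic truncation) $\varsigma_n^{-1}\big(T^{(n)}-\E T^{(n)}\big)\convlaw W^{(\infty)}$.
\item (Quenched) For almost every $\omega$, under $\pi$,
\[
\varsigma_n^{-1}\big(\mathcal T^{(n)}-\E[\mathcal T^{(n)}\mid\omega]\big)\convlaw W^{(\infty)} .
\]
\item (Annealed) Under the joint law of $\omega$ and $u$, $n^{-1/2}\big(\mathcal T^{(n)}-\E\mathcal T^{(n)}\big)$ converges in distribution to $\mathcal W^{(\infty)}$ in types {\rm(U)} and {\rm(O)}, and to $B_{0,0}$ in type {\rm(P)}.
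\end{enumerate}
\end{thm}

\begin{rem}
Consistency in $n$ is essential. Take a direct sum of $k$ Fourier matrices of size $n/k$ and permute its rows and columns at random. For $0<s,t<1$ the variance of $T^{(n)}_{s,t}$ is then of order $k-1$, so every scale between $1$ and $\sqrt n$ occurs.
\end{rem}

\section{Proofs by random elimination}

Read from large $n$ to small $n$, an exchangeable virtual isometry is a Gaussian elimination with uniformly chosen pivots. We first follow $w,\kappa,\delta$ along this elimination. We then show that, outside type (P), the vector $v$ in \eqref{wire} has conditionally Gaussian coordinates. This is the source of the rotation invariance. In the estimates, $C$ and $O(\cdot)$ stand for absolute constants unless otherwise indicated.

\subsection{Preliminaries}

Let $\F_n$ be the $\sigma$-field of events invariant under $\mathcal S_n\times\mathcal S_n$, so that $\F_n\subset\F_{n-1}$. Conditioning on $\F_n$ amounts to averaging over this group. The pivot $d_n=U_n(n,n)$ is $\F_{n-1}$-measurable. Given $\F_n$, the passage from $U_n$ to $U_{n-1}$ is therefore, up to relabelling, the following step. For a fixed $U\in\U(n)$, choose $(i,j)$ uniformly, put $d=U_{ij}$ and $\lambda=(1-d)^{-1}$, and form
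\[
U'_{kl}=U_{kl}+\lambda U_{kj}U_{il},\qquad k\ne i,\ l\ne j .
\]
The last term is $0$ if $d=1$. We write $\Delta Q$ for the change of a quantity $Q$ in this step, and $G=\{|d|\le1/2\}$.

If $f(z)=z^p\bar z^q$ is not constant and $M$ is a contraction, then $f[M]=(f(M_{kl}))$ is a contraction, being a submatrix of $M^{\otimes p}\otimes\bar M^{\otimes q}$. For $p+q\le4$ we have $f(\lambda)\ind_G=1+pd+q\bar d+O(|d|^2)$. Hence, for $a,b\in\C^n$,
\begin{equation}\label{aver}
\E[a_ib_jf(\lambda);G]=n^{-2}\Big(\sum_k a_k\Big)\Big(\sum_l b_l\Big)+O\big(n^{-2}|a||b|\big).
\end{equation}

\begin{lem}\label{step}
Let $\xi$ be one of $w,\kappa,\delta$, and let $Z(U)=n(1-\xi(U))$ for $U\in\U(n)$. Then
\[
\E[\Delta Z;G]=-\frac{Z^2}{n^2}+O\Big(\frac1n\Big),\qquad
\E[|\Delta Z|^2;G]=O\Big(\frac{|Z|^2}{n^2}+\frac1n\Big).
\]
For $\xi=\delta$ this also holds without the restriction to $G$. For $\xi=w$ the term $1/n$ can be replaced by $|Z|/n^2$ in the first estimate and omitted in the second.
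\end{lem}

\begin{proof}
Let $f(z)$ be $z$, $z^2$ or $|z|^4$, and let $r_k,c_l$ be the row and column sums of $f[U]$. Since $f[U]$ is a contraction,
\begin{equation}\label{rows}
\sum_k(1-r_k)=Z,\qquad \sum_k|1-r_k|^2\le2\Re Z,
\end{equation}
and likewise for the columns. Expand $f(U_{kl}+\lambda U_{kj}U_{il})$ into terms $f_1(U_{kl})f_2(\lambda U_{kj}U_{il})$, with monomials satisfying $f_1f_2=f$, and sum over all $k,l\le n$. The two extreme terms give $n\xi$ and $f(\lambda)r_ic_j$. Each other term gives $f_2(\lambda)Y_{ij}$, where $Y=f_2[U]f_1[U]^Tf_2[U]$ is a contraction. Row $i$ and column $j$, which must be removed, contribute $f(\lambda)(r_i+c_j-f(d))$. So, on $G$,
\[
\Delta Z=-f(\lambda)(1-r_i)(1-c_j)+\big[f(\lambda)-1-f(\lambda d)\big]-\sum f_2(\lambda)Y_{ij}.
\]
By \eqref{aver} and \eqref{rows}, the first term times $\ind_G$ has mean $-Z^2/n^2+O(|Z|/n^2)$ and second moment $O(|Z|^2/n^2)$. The other terms vanish if $f(z)=z$. In general, after multiplication by $\ind_G$, they form a fixed linear combination of $d$, $\bar d$ and the $Y_{ij}$, up to $O(|d|^2+\sum|Y_{ij}|^2)$. A uniformly chosen entry of a contraction has mean and second moment of modulus at most $1/n$. This proves the estimates on $G$.

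Since $\P(G^c)\le4/n$, it remains to see that $\Delta Z$ is bounded when $\xi=\delta$. On contractions, the gradient of $M\mapsto\sum|M_{kl}|^4$ is $4(|M_{kl}|^2M_{kl})$, of operator norm at most $4$. So this function is $4$-Lipschitz for the trace norm. The rank one matrix added to form $U'$ has norm $(1-|d|^2)/|1-d|\le2$. Thus $U'$, completed by zeros, is within $4$ of $U$ in trace norm.
\end{proof}

\subsection{Three zero-one laws}

\begin{prop}\label{zeroone}
There is an absolute constant $K$ such that, under any ergodic exchangeable law, the following alternative holds for $\xi=\delta$: either a.s.\ $n|1-\xi_n|\le K\log n$ for all large $n$, or a.s.\ $\xi_n\to0$. If $\delta_n\to0$, then $\sum_n\P(|d_n|>1/2)<\infty$, and the same alternative holds for $\xi=w$ and for $\xi=\kappa$.
\end{prop}

\begin{proof}
Let $G_k$ be the whole space if $\xi=\delta$, and $\{|d_k|\le1/2\}$ otherwise. Put $Z_k=k(1-\xi_k)$, so that $|Z_k|\le2k$. We show that
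\[
\Lambda_k=\frac1{Z_k}-\frac1k=\frac{\xi_k}{Z_k}
\]
is almost conserved. On $\{|Z_k|\ge1\}$, let $G_k'=G_k\cap\{|Z_{k-1}-Z_k|\le|Z_k|/2\}$ and
\[
\eta_k=\Big(\frac1{Z_{k-1}}-\frac1{Z_k}\Big)\ind_{G_k'}-\frac1{k(k-1)} .
\]
Thus $\eta_k=\Lambda_{k-1}-\Lambda_k$ on $G'_k$. Lemma~\ref{step}, Chebyshev's inequality and the expansion $\Delta(1/Z)=-\Delta Z/Z^2+O(|\Delta Z|^2/|Z|^3)$ on $G_k'$ give
\begin{gather*}
\P(G_k\setminus G'_k\mid\F_k)\le\frac C{k^2}+\frac C{k|Z_k|^2},\qquad
|\E[\eta_k\mid\F_k]|\le\frac C{k|Z_k|^2},\\
\Var(\eta_k\mid\F_k)\le\frac C{k^2|Z_k|^2}+\frac C{k|Z_k|^4}.
\end{gather*}

Take $K\ge4$, $4\le m<N$ and $\ell=K\log N$. Condition on $\F_N$ and suppose that $|Z_N|\ge\ell$, so that $|\Lambda_N|\le1/\ell$. Let $H_k\in\F_k$ be the event that $G'_l$ occurs for $k<l\le N$ and that $|\Lambda_l|\le2/\ell+l^{-5/4}$ for $k\le l\le N$. On $H_k$ we have $1/|Z_k|\le2/\ell+2/k$. Hence, for $m\le n\le N$,
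\begin{gather*}
\sum_{n<k\le N}\ind_{H_k}|\E[\eta_k\mid\F_k]|\le\frac C{K\ell}+\frac C{n^2},\\
\sum_{n<k\le N}\ind_{H_k}\Var(\eta_k\mid\F_k)\le\frac C{\ell^3}+\frac C{n^3}.
\end{gather*}
If $K$ and $m$ exceed absolute constants, the first sum is at most $b_n=\frac12(1/\ell+n^{-5/4})$. Apply Doob's inequality to the martingale $\sum_{n<k\le N}\ind_{H_k}(\eta_k-\E[\eta_k\mid\F_k])$, once on $n\ge\ell$ and once on each dyadic block of $[m,\ell]$. Its modulus is at most $b_n$ for all $n\in[m,N]$, outside an event of probability $C(m^{-1/2}+1/\ell)$. The union of the events $H_k\cap(G_k\setminus G_k')$, $m<k\le N$, obeys the same bound. Outside these two exceptional events, if all the $G_k$ with $k>m$ occur, downward induction shows that $H_m$ occurs. Then
\[
|\xi_n|=|Z_n\Lambda_n|\le4n/\ell+2n^{-1/4},\qquad m\le n\le N .
\]

Suppose that the first alternative fails. By ergodicity, a.s.\ $|Z_N|\ge K\log N$ for infinitely many $N$. Apply the above at the largest such index in $[N_0,N_1]$; the event that this index equals $N$ belongs to $\F_N$. Letting $N_1\to\infty$ and then $N_0\to\infty$, we get
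\[
\P\big(|\xi_n|>2n^{-1/4}\text{ for some }n\ge m\big)\le Cm^{-1/2}+\sum_{k>m}\P(G_k^c).
\]
For $\xi=\delta$ the last sum is zero, so $\delta_n\to0$ a.s.\ and $\E\delta_n=O(n^{-1/4})$. Then $\P(|d_n|>1/2)\le16\,\E\delta_n/n$ is summable, and the same display settles the cases of $w$ and $\kappa$.
\end{proof}

We call an ergodic exchangeable law \emph{flat} if $\delta_n\to0$. For a flat law, $w_n$ and $\kappa_n$ have constant almost sure limits $w_\infty,\kappa_\infty\in\{0,1\}$. In the next three subsections the law is flat.

\subsection{The eliminated coordinates}

Let $\mathcal B_n$ be the event that no $U_N$, $N>n$, has a nonzero fixed vector whose first $n$ coordinates vanish. By \eqref{wire} such a vector extends to all larger $N$, so only large $N$ matter. The event $\mathcal B_n$ contains $\{d_k\ne1\text{ for all }k>n\}$, because the $1-d_k$ are the successive pivots in the elimination of the block $1-D$. Therefore $\P(\mathcal B_n)\to1$.

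On $\mathcal B_n$, each $v\in\C^n$ extends to a unique sequence $\psi=(v,\psi_{n+1},\psi_{n+2},\dots)$ such that
\begin{equation}\label{psi}
U_N(v,\psi_{n+1},\dots,\psi_N)=(U_nv,\psi_{n+1},\dots,\psi_N)\qquad\text{for all }N>n .
\end{equation}
Write $\psi_a=x(a)v$, where $x(a)$ is a row vector of length $n$. Conjugation by a finite permutation of $\{n+1,n+2,\dots\}$ preserves $\mathcal B_n$ and $U_n$ and permutes the $x(a)$. By de Finetti's theorem there is a random law $\nu_n$ on $\C^n$ such that, given $\mathcal B_n$, $U_n$ and $\nu_n$, the vectors $x(a)$, $a>n$, are i.i.d.\ with law $\nu_n$.

\begin{lem}\label{moment}
Almost surely on $\mathcal B_n$, the law $\nu_n$ has a finite second moment.
\end{lem}

\begin{proof}
Put $Z_k=k(1-w_k)$. Let $\mathcal A_n$ be the event that, for all $k>n$, we have $|d_k|\le1/2$, and also $|w_k|\le1/3$ if $w_\infty=0$, or $|Z_k|\le\sqrt k$ if $w_\infty=1$. By Proposition~\ref{zeroone} these events increase to an event of probability one. For $a>n'>n$, the vector $x(a)$ built from level $n$ is the image of the one built from level $n'$ under a linear map which does not depend on $a$. So it suffices to prove the claim on $\mathcal A_n$.

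Fix $N>n$. For $n\le k\le N$, let $X_k$ be the $N\times k$ matrix of the map $v\mapsto(\psi_1,\dots,\psi_N)$ built from level $k$. It is defined as soon as $d_{k+1},\dots,d_N\neq1$, and $X_N$ is the identity. In the step from size $k$ to size $k-1$, each row $x$ of $X_k$ becomes $x'_l=x_l+\lambda x_jU_{il}$, $l\ne j$. For $l=j$ this expression equals $\lambda x_j$. Hence $I=|x|^2$ and $S=\sum_l x_l$ satisfy
\[
\Delta I=2\Re\big(\lambda x_j(U\bar x)_i\big),\qquad \Delta S=-\lambda x_j\big(1-(U\one)_i\big).
\]
Put $z=\Re Z_k$. From \eqref{aver} and \eqref{rows},
\begin{align*}
\E[\Delta I;G]&\le2k^{-3/2}|S|\sqrt I+Ck^{-2}I\le k^{-3/2}\big(\tfrac12|S|^2+CI\big),\\
\E[\Delta|S|^2;G]&\le k^{-2}\big(-2z|S|^2+C|S|\sqrt{Iz}+8Iz\big)\\
&\le k^{-2}\big(-\tfrac32z|S|^2+CI(1+z)\big).
\end{align*}
If $w_\infty=1$, set $Q=I+|S|^2$ and use $z\le\sqrt k$. If $w_\infty=0$, set $Q=I+k^{-1/2}|S|^2$ and use $2k/3\le z\le2k$ together with $(k-1)^{-1/2}(1-\frac1k)\le k^{-1/2}(1-\frac1{2k})$. In both cases the new value $Q'$ satisfies
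\[
\E[Q';G]\le(1+Ck^{-3/2})\,Q .
\]
The sum of $Q$ over the rows of $X_k$ is $\F_k$-measurable, and is at most $2N$ for $k=N$. Iterating, and killing the process when one of the conditions defining $\mathcal A_n$ first fails, we obtain $\E[N^{-1}\|X_n\|_F^2;\mathcal A_n]\le C$. The law of large numbers and Fatou's lemma finish the proof.
\end{proof}

\subsection{Almost eigenvectors}

For $x\in\C^N$, let $\|x\|_N=|x|/\sqrt N$ and let $L_x$ be the empirical law of the coordinates. Let $\dd$ be the quadratic Wasserstein distance between laws on $\C$ with finite second moment. Thus $\dd(L_x,L_y)=\min_\sigma\|\sigma x-y\|_N$. Call a law \emph{admissible} if it is Gaussian on $\R^2$ (possibly degenerate), is centered in case $w_\infty=0$, and is invariant under rotations about its mean in case $\kappa_\infty=0$.

\begin{prop}\label{almost}
Let $\nu$ have a finite second moment and not be admissible. There is $\eta>0$ such that, with probability tending to one, no $\psi\in\C^N$ satisfies both $\dd(L_\psi,\nu)<\eta$ and $\|U_N\psi-\psi\|_N<\eta$.
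\end{prop}

\begin{proof}
Let $\gamma_N$ be the standard complex Gaussian law on $\C^N$, and $\nu'=\nu*\gamma_1$. For $V\in\U(N)$ put $F(x)=\dd(L_{Vx},\nu')$, which is $1$-Lipschitz for $\|\cdot\|_N$. Let $X$ have i.i.d.\ coordinates of law $\nu'$.

\smallskip\noindent\emph{Step 1. There is $\epsilon>0$ such that $\E F(X)\ge8\epsilon$ whenever $1/N$, $\delta(V)$, $|w(V)-w_\infty|$ and $|\kappa(V)-\kappa_\infty|$ are at most $\epsilon$.}

Otherwise these four quantities and $\E F(X)$ tend to $0$ along some sequence of matrices. Let $\mu$ be the mean of $\nu'$. The mean of $L_{VX}$ has expectation $w(V)\mu$, so $(1-w_\infty)\mu=0$. Since $\|V\one-\one\|_N^2=2\Re(1-w(V))$, we get $\|\mu V\one-\mu\one\|_N\to0$, and we may center $X$ and $\nu'$.

Put $q=\E X_1^2$. The variable $N^{-1}\sum_a(VX)_a^2$ tends to $q$ in probability, has mean $\kappa(V)q$, and is dominated by the uniformly integrable $\|X\|_N^2$. So $(1-\kappa_\infty)q=0$. For all but $o(N)$ rows $a$ we now have, uniformly, $\max_b|V_{ab}|\to0$ and $q\sum_bV_{ab}^2\to q$. For these rows Lindeberg's theorem shows that $(VX)_a$ tends to the centered Gaussian law with the covariance of $X_1$. Hence $\nu'$ is Gaussian. Dividing characteristic functions, we find that $\nu$ is admissible, a contradiction.

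\smallskip
By exchangeability it now suffices to prove the proposition with $U_N$ replaced by $W=\sigma V$. Here $\sigma$ is a uniform permutation matrix and $V=V_N$ is any deterministic sequence satisfying the conditions of Step 1. The constants below do not depend on this sequence. Put
\[
\mathcal K=\{x\in\C^N:\ \dd(L_x,\nu')\le\epsilon,\ \dd(L_{Vx},\nu')\le\epsilon\}.
\]

\noindent\emph{Step 2. There is $c>0$ such that $\sup_x\P(\sigma x\in\mathcal K)\le e^{-cN}$ for large $N$.}

Choose $x^0\in\C^N$, with coordinates bounded by a constant $R$, such that $\dd(L_{x^0},\nu')\le\epsilon$. For large $N$,
\[
\E F(\sigma x^0)\ge\E F(X)-\E\,\dd(L_X,L_{x^0})\ge6\epsilon .
\]
If $\sigma$ and $\sigma'$ differ at a proportion $h$ of the points, then $|F(\sigma x^0)-F(\sigma'x^0)|\le2R\sqrt h$. Maurey's inequality \cite{Ma} says that the $h$-neighborhood, in this sense, of a set of permutations of probability at least $1/2$ has probability at least $1-2e^{-h^2N/64}$. So the bounded variable $F(\sigma x^0)$ is exponentially concentrated, and $\P(F(\sigma x^0)\le3\epsilon)\le e^{-cN}$. Any $x$ with $\dd(L_x,\nu')\le\epsilon$ is within $2\epsilon$ of a rearrangement of $x^0$, which gives the claim.

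\smallskip\noindent\emph{Step 3. A Gaussian noise.}

Let $\beta=2+(\int|z|^2d\nu)^{1/2}$. Fix $\rho\in(0,1)$ with $\beta^2(1-\rho)\le c/16$, and let $\eta=\min(1-\rho,\epsilon/3)$. Given $W$, let
\[
g=\sqrt{1-\rho^2}\,(1-\rho W)^{-1}g_0,\qquad g_0\sim\gamma_N .
\]
Its covariance is $\Sigma=\sum_{k\in\mathbb Z}\rho^{|k|}W^k$. So $\|\Sigma\|\le2/(1-\rho)$, and $Wg$ has the same conditional law as $g$.

We claim that $\E|(W^k)_{aa}|\le C_kN^{-1/2}$ for $k\ge1$. Let $b\ne a$ be uniform and $\tau=1-(e_a-e_b)(e_a-e_b)^*$, so that $\tau W\law W$. Expand $((\tau W)^k)_{aa}=e_b^*W(\tau W)^{k-1}e_a$. One term is $(W^k)_{ba}$. Every other term is, up to sign, a product of entries of powers of $W$ whose last factor is $(W^l)_{aa}$ or $(W^l)_{ba}$, with $1\le l<k$. Since $\E|(W^l)_{ba}|^2\le1/(N-1)$, the claim follows by induction. Summing over $k$, we get in probability
\begin{equation}\label{diag}
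\frac1N\log|\det(1-\rho W)|\to0,\qquad \frac1N\sum_a|\Sigma_{aa}-1|\to0 .
\end{equation}

\noindent\emph{Step 4. With probability tending to one, $\P(g\in\mathcal K\mid W)\le e^{-cN/4}$.}

The density of $g$ with respect to $\gamma_N$ is $|\det(1-\rho W)|^2k_\rho(Wx,x)$, where
\[
k_\rho(y,x)=(1-\rho^2)^{-N}\exp\frac{2\rho\Re\langle x,y\rangle-\rho^2|x|^2-\rho^2|y|^2}{1-\rho^2}
\]
is Mehler's kernel. It is positive definite and invariant under simultaneous unitary transformations. So $\bar k(y,x)=\E\,k_\rho(\sigma y,x)=\E\,k_\rho(\sigma y,\sigma'x)$ is positive definite too, $\sigma'$ being an independent copy of $\sigma$. The measure $\bar k(x,x)\gamma_N(dx)$ is invariant under permutations. With $\theta=(1-\rho)^{-2}$, its mass is
\[
\E|\det(1-\rho\sigma)|^{-2}\le\E\,\theta^{\#\text{cycles}(\sigma)}=\prod_{j=1}^N\Big(1+\frac{\theta-1}j\Big)\le(eN)^\theta .
\]
By Step 2 it gives $\mathcal K$ a mass at most $(eN)^\theta e^{-cN}$. The inequality $\bar k(Vx,x)^2\le\bar k(Vx,Vx)\bar k(x,x)$ and the Cauchy--Schwarz inequality now yield
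\[
\E\,\frac{\P(g\in\mathcal K\mid W)}{|\det(1-\rho W)|^2}=\int_{\mathcal K}\bar k(Vx,x)\,\gamma_N(dx)\le(eN)^\theta e^{-cN/2}.
\]
Markov's inequality and \eqref{diag} give the claim.

\smallskip\noindent\emph{Step 5. Conclusion.}

Discarding events of vanishing probability, we may treat $W$ as a deterministic sequence satisfying \eqref{diag} and the bound of Step 4. Suppose that vectors $\psi$ as in the statement exist for infinitely many $N$. Then $\|(1-\rho W)\psi\|_N\le\beta(1-\rho)$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{shift}
\P(\psi+g\in\mathcal K)\le\P(g\in\mathcal K)^{1/2}\exp\frac{|(1-\rho W)\psi|^2}{1-\rho^2}\le e^{-cN/16}.
\end{equation}

On the other hand, choose $\psi^0$ with $\dd(L_{\psi^0},\nu)\to0$ and $\|\psi-\psi^0\|_N\le\eta+o(1)$. For a bounded Lipschitz function $\phi$, the mean of $\int\phi\,dL_{\psi^0+g}$ tends to $\int\phi\,d\nu'$ by \eqref{diag}. Its variance tends to $0$ by the Gaussian Poincar\'e inequality, since $\|\Sigma\|$ is bounded. The same holds for $\phi(z)=|z|^2$. So $\dd(L_{\psi^0+g},\nu')\to0$ in probability, and likewise with $Wg$ in place of $g$. Both $\psi$ and $W\psi$ are within $2\epsilon/3+o(1)$ of $\psi^0$, and $L_{Wx}=L_{Vx}$. Hence $\P(\psi+g\in\mathcal K)\to1$, which contradicts \eqref{shift}.
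\end{proof}

\subsection{From permutations to rotations}

Let $\mathbb G_r$ be the group of matrices in $\U(r)$ which are real in case $\kappa_\infty=1$, and which fix $\one$ in case $w_\infty=1$.

\begin{prop}\label{rot}
Under a flat law, the law of $U_r$ is invariant under left and right multiplication by every reflection in $\mathbb G_r$.
\end{prop}

\begin{proof}
We may assume $r\ge2$, since the case $r=1$ follows by projection. Fix $n$ and $v\in\C^n$, and work on $\mathcal B_n$. Let $\psi^N=(\psi_1,\dots,\psi_N)$. By \eqref{psi}, $\|U_N\psi^N-\psi^N\|_N\le2|v|/\sqrt N$. By Lemma~\ref{moment} and the law of large numbers, $L_{\psi^N}$ converges a.s.\ for $\dd$ to the image $\nu_{n,v}$ of $\nu_n$ under $x\mapsto xv$. Proposition~\ref{almost} shows that each non-admissible law has a neighborhood which a.s.\ does not contain $\nu_{n,v}$. By separability, $\nu_{n,v}$ is a.s.\ admissible.

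Let $v$ run through a countable dense set. We find that $\nu_n$ is Gaussian, centered if $w_\infty=0$, and circular about its mean if $\kappa_\infty=0$. So the matrix $\Psi$ with rows $x(n+1),\dots,x(n+r)$ satisfies, conditionally on $\mathcal B_n$,
\begin{equation}\label{inv}
(U_n,R\Psi)\law(U_n,\Psi),\qquad R\in\mathbb G_r .
\end{equation}

Write $U_{n+r}=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ with $D$ of size $r$. Then $\Psi=(1-D)^{-1}C$. Applying $U_{n+r}^*$ to \eqref{psi} gives $B^*U_n+D^*\Psi=\Psi$, that is, $B(1-D)^{-1}=U_n\Psi^*$. We now eliminate the first $n$ coordinates instead of the last $r$. For all but countably many $z$ of modulus one, $1-zU_n$ and $1-zA$ are a.s.\ invertible, and we put
\[
Y_z=D+zC(1-zA)^{-1}B .
\]
This matrix is unitary. By \eqref{proj} and exchangeability it converges, as $z\to1$, to a matrix with the law of $U_r$. Computing in two ways the lower right block of the inverse of $1-\left(\begin{smallmatrix}zA&zB\\C&D\end{smallmatrix}\right)$, we get
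\[
(1-Y_z)^{-1}=(1-D)^{-1}+\Psi\big[(1-zU_n)^{-1}-1\big]\Psi^* .
\]
For a unitary $Y$ without eigenvalue $1$, let $H(Y)=2\Im(1-Y)^{-1}$, where $\Im M=(M-M^*)/2\ii$. Then $Y=\mathcal C(H(Y))$, where $\mathcal C(H)=1-2(1+\ii H)^{-1}$ is $2$-Lipschitz on Hermitian matrices. Taking imaginary parts above gives $H(Y_z)=2\Im(1-D)^{-1}+\Psi H(zU_n)\Psi^*$. Therefore
\[
\big\|Y_z-\mathcal C\big(\Psi H(zU_n)\Psi^*\big)\big\|\le8\|D\|,
\]
the inequality being trivial when $\|D\|>1/2$. By \eqref{inv}, the law of the second matrix given $\mathcal B_n$ is invariant under conjugation by $\mathbb G_r$. By exchangeability, $\E\|D\|_F^2=r^2/(n+r)$. Letting $z\to1$ and then $n\to\infty$, we conclude that the law of $U_r$ is invariant under conjugation by $\mathbb G_r$.

Every reflection of $\mathbb G_r$ has the form $R\tau R^*$, with $R\in\mathbb G_r$ and $\tau$ a transposition. Thus $R\tau R^*U_r=R\,\tau(R^*U_rR)\,R^*\law U_r$, and similarly on the right.
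\end{proof}

\subsection{Proof of Theorem~\ref{three}}

The division into three types and part (1) follow from Propositions~\ref{zeroone} and~\ref{rot}. For part (2) we use the following lemma.

\begin{lem}\label{couple}
Let $n\ge2$ and $\mathbb H=\{h\in\U_\K(n):h\one=\one,\ \det h=1\}$. Suppose that the law of $U\in\U(n)$ is invariant under right multiplication by $\mathbb H$. Then $U$ can be coupled with a Haar matrix $\widetilde U$ of $\U_\K(n)$ so that $\|U-\widetilde U\|_F\le\dist_F(U,\U_\K(n))+3$.
\end{lem}

\begin{proof}
Let $O\in\U_\K(n)$ be a closest point to $U$. Take $V$ and $h$ Haar distributed on $\U_\K(n)$ and $\mathbb H$, with $U,V,h$ independent. Choose $R\in\U_\K(n)$, depending on $O$ and $V$, such that $RO\one=V\one$, $\det RO=\det V$, and $R$ is the identity on the orthogonal complement of a plane. Then $V^{-1}RO\in\mathbb H$, so $ROh\law Vh$ is Haar distributed. Also $Uh\law U$ and $\|R-1\|_F\le3$. The pair $(Uh,ROh)$ is the required coupling.
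\end{proof}

In type (U), apply the lemma with $\K=\C$. In type (O), apply it with $\K=\R$. The singular values of the entrywise real part $(U_n+\bar U_n)/2$ lie in $[0,1]$, so its polar decomposition gives
\[
\dist_F(U_n,\mathbb O(n))^2\le2n-2\big\|(U_n+\bar U_n)/2\big\|_F^2=n\Re(1-\kappa_n).
\]
This is at most $K\log n$ for large $n$, by Proposition~\ref{zeroone}.

In type (P), Birkhoff's theorem applied to $(|U_n(i,j)|^2)$ gives a permutation $\sigma$ with
\[
n\delta_n\le\sum_i|U_n(i,\sigma(i))|^2\le\sum_i|U_n(i,\sigma(i))| .
\]
The monomial matrix which carries the phases of these entries is at squared distance at most $2n(1-\delta_n)$ from $U_n$. This is at most $2K\log n$ for large $n$.

In all three types we finally apply the same independent uniform permutations of rows and columns to both matrices. The pair $(U_n,\widetilde U_n)$ then becomes jointly exchangeable, and in type (P) the underlying permutation becomes uniform. \qed

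\subsection{Proof of Theorem~\ref{finetti}}\label{sfinetti}

Here $Z_n=n(1-w_n)$.

\begin{lem}\label{det}
If the law of $V_r\in\U_\K(r)$ is invariant under right multiplication by all reflections of $\K^r$, then $p_m(V_r)$ converges in law to Haar measure as $r\to\infty$.
\end{lem}

\begin{proof}
Over $\R$, the matrix $V_r$ is Haar distributed. Over $\C$, we have $V_r=V\operatorname{diag}(\det V_r,1,\dots,1)$, where $V$ is Haar distributed on $\mathbb{SU}(r)$ and independent of $\det V_r$. The law of $p_m(V)$ is invariant under $\mathbb{SU}(m)$, so it suffices to show that its determinant becomes uniform. By Schur's determinant formula,
\[
\det p_m(V)=\prod_{k=m+1}^r\Big(-\frac{1-\bar d_k}{1-d_k}\Big).
\]
These pivots do not depend on the first column, so they have the same law as for a Haar matrix of $\U(r)$. Thus they are independent, and $d_k$ is a coordinate of a uniform unit vector of $\C^k$ \cite[Proposition 3.1]{BNN}. For a fixed integer $q\ne0$, Taylor's formula gives $\E\big(\frac{1-\bar d_k}{1-d_k}\big)^q=1-q^2/k+O_q(k^{-3/2})$. The product of these numbers tends to $0$.
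\end{proof}

\subsubsection{Projections and M\"obius maps}

Equip $\K^r\oplus\K^r$ with the Hermitian form $[\cdot,\cdot]$ associated with $|x|^2-|y|^2$, and let $\Gamma_M$ be the graph of a contraction $M$. Isometries of this form act on contractions through their graphs. Those fixing $\Gamma_0$ form the group $\U_\K(r)\times\U_\K(r)$, and $\Phi_M$ is induced by the isometry
\[
g_M(x,y)=\big((1-M^*M)^{-1/2}(x+M^*y),\ (1-MM^*)^{-1/2}(Mx+y)\big).
\]
The space $E=\{((0,v),(0,v)):v\in\K^{r-m}\}$ is isotropic, and $E^\perp/E=\K^m\oplus\K^m$. Relation \eqref{wire} says that $\Gamma_{p_m(M)}$ is the image of $\Gamma_M\cap E^\perp$ in this quotient.

Let $\|M\|<1$. The group $\U_\K(r)\times\U_\K(r)$ is transitive on isotropic subspaces of a given dimension. So $g_Mk$ preserves $E$ for some $k$ in this group. The isometry induced on $E^\perp/E$ sends $\Gamma_0$ to $\Gamma_{p_m(M)}$. Hence there are $a,b\in\U_\K(r)$ and $a',b'\in\U_\K(m)$ such that
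\begin{equation}\label{mob}
p_m\big(\Phi_M(aVb)\big)=\Phi_{p_m(M)}\big(a'\,p_m(V)\,b'\big)\qquad\text{for all }V\in\U_\K(r).
\end{equation}
In particular $p_m$ sends $P_M$ to $P_{p_m(M)}$. For matrices of rank one, \eqref{wire} gives
\begin{equation}\label{rankone}
p_m\Big(\frac{y\one^T}{c}\Big)=\frac{(y_1,\dots,y_m)^T\,\one^T}{c-\sum_{l>m}y_l}
\end{equation}
whenever the denominator is nonzero. Thus $p_m(J/(r+\zeta))=J/(m+\zeta)$, and $\pi^\K_\zeta$ exists for $\zeta\ne0$.

For $\zeta=0$, use the orthonormal vectors $f_k$ proportional to $e_1+\dots+e_k-ke_{k+1}$. If $U\one=\one$, then in \eqref{wire} we may replace $(0,v)$ by its orthogonal projection on $\one^\perp$, which ranges over the span of $f_m,\dots,f_{r-1}$. Therefore
\begin{equation}\label{helmert}
\parbox{0.8\textwidth}{a sequence of unitary matrices fixing $\one$ is a virtual isometry if and only if its restrictions to $\one^\perp$, written in the basis $(f_k)$, form one.}
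\end{equation}
So $\pi_0^\K$ exists as well.

The marginals of $\pi^\K_\zeta$ are invariant on both sides under the stabilizer of $\one$ in $\U_\K(n)$. So $\pi_\zeta^\K$ is exchangeable. By Lemma~\ref{couple}, $U_n$ is at bounded Frobenius distance from a Haar matrix. Hence $\delta_n\to0$ in probability, and also $\kappa_n\to0$ if $\K=\C$. For $\zeta\neq0,\infty$ and $\alpha=n/(n+\zeta)$, a direct computation gives
\[
1-w\big(\Phi_{J/(n+\zeta)}(V)\big)=\frac{(1-\alpha)-(1-\bar\alpha)w(V)}{1+\bar\alpha\,w(V)} .
\]
Under Haar measure $w(V)\to0$ in probability. So $Z_n\to\zeta$ in probability under $\pi^\K_\zeta$, and this is clear for $\zeta=0,\infty$.

In particular, a mixture of the $\pi_\zeta^\K$ determines its mixing measure, which is the limit law of $Z_n$. It remains to prove the following claim: an ergodic law $\pi$ of type (U) is a mixture of the $\pi^\C_\zeta$, and a real flat law $\pi$ is a mixture of the $\pi^\R_\zeta$. Indeed, extremality then forces $\pi=\pi_\zeta^\K$ for one $\zeta$. Conversely, almost every ergodic component of $\pi^\K_\zeta$ is then some $\pi^\K_{\zeta'}$, and necessarily $\zeta'=\zeta$.

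\subsubsection{Proof of the claim}

The events $\{Z_n=0\}=\{U_n\one=\one\}$ decrease to an invariant event. If it has probability one, then Proposition~\ref{rot}, \eqref{helmert} and Lemma~\ref{det} give $\pi=\pi_0^\K$. Assume that it has probability zero. Along a subsequence, $(u,Z_N)$ converges in law in the compact space $\prod_n\U_\K(n)\times\mathbb D_\K$ to a pair $(u,\zeta)$, where $u$ has law $\pi$.

We first check that $\zeta\ne0$ a.s. Let $\phi(z)=\min(|z|^2,1)$. The last assertion of Lemma~\ref{step} gives
\[
\E\big[\phi(Z_{k-1});\,|d_k|\le\tfrac12\ \big|\ \F_k\big]\le(1+Ck^{-2})\,\phi(Z_k).
\]
By Markov's inequality, for $n<N$ and $0<\epsilon<1$,
\[
\P(|Z_N|<\epsilon)\le\P(|Z_n|\le\sqrt\epsilon)+C\epsilon+\sum_{k>n}\P(|d_k|>1/2).
\]
Let $N\to\infty$, then $\epsilon\to0$, then $n\to\infty$. This gives $\P(\zeta=0)=0$.

Now fix $r<N$ and condition on $y=U_N\one$. By Proposition~\ref{rot}, the conditional law of $U_N$ is invariant under right multiplication by the reflections of $\K^N$ fixing $\one$. Consider the contraction $M=y\one^T/N$. By \eqref{rankone},
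\[
M_{r,N}:=p_r(M)=\frac{(y_1,\dots,y_r)^T\,\one^T}{Z_N+y_1+\dots+y_r}.
\]
The graph $\Gamma_M$ is the sum of $\one^\perp\oplus0$ and of the line spanned by $\mathbf y=(\one,y)$, and $\mathbf y$ is orthogonal to all of $\Gamma_M$. Let $E$ be the isotropic subspace associated with the projection from size $N$ to size $r$.

Take $\bar\vartheta\in\Gamma_{M_{r,N}}$ with $[\bar\vartheta,\bar\vartheta]=1$, and lift it to $\vartheta=c\,\mathbf y+(v,0)\in\Gamma_M\cap E^\perp$, with $v\perp\one$. Then $|v|=1$. The isometry $s_\vartheta:\chi\mapsto\chi-2[\chi,\vartheta]\vartheta$ fixes $E$ pointwise and induces $s_{\bar\vartheta}$ on $E^\perp/E$. The graph of $U_N$ contains $\mathbf y$ and is orthogonal to it. On this graph, $s_\vartheta$ and $s_{(v,0)}$ agree modulo $\mathbf y$, and both fix $\mathbf y$. So $s_\vartheta$ maps the graph of $U_N$ to that of $U_N(1-2vv^*)$. It follows that $s_{\bar\vartheta}$ preserves the conditional law of $\Gamma_{U_r}$. In other words, when $\|M_{r,N}\|<1$, the conditional law of $\Phi_{M_{r,N}}^{-1}(U_r)$ is invariant under right multiplication by all reflections of $\K^r$.

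By exchangeability, $\E|y_l|^2=1$ and $\E[|y_l-1|^2\mid Z_N]=2\Re Z_N/N$. Treating separately the cases $|Z_N|\le\sqrt N$ and $|Z_N|>\sqrt N$, we see that $M_{r,N}-J/(r+Z_N)\to0$ in probability. The map $(M,U)\mapsto\Phi_M^{-1}(U)$ is continuous for $\|M\|<1$, and $\|J/(r+\zeta)\|<1$ a.s. So the invariance passes to the limit. Given $\zeta$, for every $r$, the law of $\Phi^{-1}_{J/(r+\zeta)}(U_r)$ is invariant under right multiplication by all reflections.

By \eqref{mob} we can therefore write, given $\zeta$,
\[
U_m=p_m(U_r)=\Phi_{J/(m+\zeta)}\big(a'_r\,p_m(V_r)\,b'_r\big),
\]
where $a_r',b_r'\in\U_\K(m)$ are deterministic and $V_r$ is as in Lemma~\ref{det}. Letting $r\to\infty$, we find that the conditional law of $U_m$ is $P_{J/(m+\zeta)}$. This proves the claim. \qed

\subsection{Proof of Theorem~\ref{bridges}}

Take the jointly exchangeable coupling built for Theorem~\ref{three}, and put $A_{ij}=|U_n(i,j)|^2-|\widetilde U_n(i,j)|^2$. All row and column sums of $A$ vanish. Condition on $A$ up to permutations of its rows and columns, and let $S_{pq}=\sum_{i\le p,\,j\le q}A_{ij}$. Then
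\[
\E S_{pq}^2=\frac{p(n-p)\,q(n-q)}{n^2(n-1)^2}\,\|A\|_F^2 .
\]
Moreover $S_{pq}/((n-p)(n-q))$ is a martingale in $p$ given the order of the columns, and in $q$ given the order of the rows. Apply Doob's inequality in each index on $p,q\le\lceil n/2\rceil$. The other three quadrants follow by reversing the orders, since the row and column sums vanish. We obtain
\begin{equation}\label{maxi}
\E\max_{p,q}S_{pq}^2\le C\|A\|_F^2 .
\end{equation}

Next,
\[
\|A\|_F\le\big(\max_{i,j}|U_n(i,j)|+\max_{i,j}|\widetilde U_n(i,j)|\big)\,\|U_n-\widetilde U_n\|_F .
\]
In type (P) this is $O(\sqrt{\log n})$ with probability tending to one. In types (U) and (O), both matrices are invariant in law under right multiplication by the group $\mathbb H$ of Lemma~\ref{couple}. Each row is thus a multiple of $\one$ of norm at most one, plus a vector of $\one^\perp$ with norm at most one and uniform direction. By the Gaussian tail bound on the sphere, all entries are smaller than $n^{-1/4}$ with probability tending to one.

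In every type, then, $\|A\|_F/\varsigma_n\to0$ in probability. By \eqref{maxi}, $\max_{p,q}|S_{pq}|/\varsigma_n\to0$ in probability as well. So the processes $T^{(n)}$ built from $U_n$ and from $\widetilde U_n$ differ by $o(\varsigma_n)$ in probability, uniformly on $[0,1]^2$. For each fixed $\omega$ the same bound applies to $\mathcal T^{(n)}$, because the difference is again a partial sum of $A$ once the rows are sorted by $R_i$ and the columns by $C_j$. The centerings agree, since $\E|U_n(i,j)|^2=\E|\widetilde U_n(i,j)|^2=1/n$. The three convergences hold for $\widetilde U_n$ by \cite{DR,Ch,BDR}, and hence for $U_n$. \qed

\section{About the remaining cases}

A law of type (O) need not be real, and a law of type (P) need not be carried by monomial matrices. To see this, let $\mathbf y=(\one,\one)$ and let $c\ne0$ be real. The isometry $\chi\mapsto\chi+(\ii c)^{-1}[\chi,\mathbf y]\,\mathbf y$ commutes with permutations and fixes the subspaces $E$ of Section~\ref{sfinetti}. It therefore acts on ergodic exchangeable laws, by
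\[
U_n\longmapsto U_n+\frac{(1-U_n)\,J\,(1-U_n)}{n(1-w_n)+\ii c}.
\]
This perturbation has rank at most one, so it preserves the type. It sends the Haar measures of $\mathbb O(n)$ to a non-real law, and uniform signed permutations to a law which is not carried by monomial matrices.

Theorem~\ref{three} locates all such laws up to $O(\sqrt{\log n})$, which suffices for the bridges. We leave open their parametrization. We also do not know whether, in types (O) and (P), the distance $\|U_n-\widetilde U_n\|_F$ can always be taken bounded in probability. In type (U) it is at most $3$, by Lemma~\ref{couple}.

\end{document}
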